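\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\e}{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}

\title{A Short Proof of Adversarial Surrogate Risk Bounds,\\ with the Optimal Linear Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training minimizes a surrogate risk in the hope of producing a classifier with small adversarial error. Frank (2025) made this connection quantitative: if an optimal attack satisfies Massart's noise condition, then the excess adversarial classification risk is at most a constant times the excess adversarial surrogate risk. This paper gives a short proof of that theorem. We remove a multiple of the zero-one loss from the surrogate and apply weak duality to what remains. The argument yields the optimal constant, which Frank conjectured. It also gives the other three adversarial bounds of that paper, with no assumption on transport maps.
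\end{abstract}

\section{Introduction}

Small, deliberately chosen changes to an input can alter the prediction of an accurate classifier \citep{biggio,szegedy}. A common defense is to minimize the worst-case value of a surrogate loss over a ball around each data point. A \emph{surrogate risk bound} justifies this procedure by controlling the excess classification risk through the excess surrogate risk.

Without an adversary, such bounds come from comparing the two losses at one point at a time \citep{zhang,bjm}. With an adversary, nearby points interact, and even consistency can fail for convex losses \citep{meunier22}. \citet{fnw23} identified the losses that remain consistent for every distribution. \citet{frank25} then obtained rates. The main result of that paper, its Theorem~9, is a linear bound under a noise condition on an optimal attack.

The argument given there is the only earlier one that we know. It uses two minimax theorems, a linear bound for non-adversarial risks, and a case analysis on couplings. It also needs the fact that attacks which are optimal for the surrogate are optimal for the zero-one loss. That fact in turn rests on existence and complementary slackness theorems for a relaxed problem.

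\medskip
\noindent\textbf{Our Contributions:}
\begin{itemize}
\item We derive the linear bound from two elementary inequalities for one auxiliary loss (Theorem~\ref{th:main}, proved in Sections~\ref{sec:deduce} and~\ref{sec:key}). The resulting constant is the best possible.
\item The same computation handles attacks that violate the noise condition, whether or not they are induced by transport maps (Theorem~\ref{th:slack}).
\item Optimizing one parameter then gives Frank's concave bounds without their logarithmic factor (Theorem~\ref{th:concave}).
\end{itemize}
Of the ingredients listed above, we keep only the minimax theorem for the surrogate risk \citep{fnw24}. Appendix~\ref{app:minimax} gives a short proof of that theorem too, so that the whole argument can be checked from textbook facts. Section~\ref{sec:related} describes the origins of the ideas we use.

\section{Background and Preliminaries}

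\subsection{Surrogate Risks}

The data with labels $-1$ and $+1$ are described by Borel measures $\PP_0$ and $\PP_1$ on $\RR^d$ of combined mass at most one. A Borel function $f:\RR^d\to\RR$ predicts $+1$ exactly where $f>0$. Our standing assumption on the loss is that of \citet{frank25}.

\begin{assumption}
The loss $\phi:\RR\to[0,\infty)$ is continuous and non-increasing, and it tends to $0$ at $+\infty$.
\end{assumption}

For any $\ell:\RR\to\RR$ and $\eta\in[0,1]$, the conditional risk and its infimum are
\[
C_\ell(\eta,t)=\eta\,\ell(t)+(1-\eta)\,\ell(-t),\qquad C_\ell^*(\eta)=\inf_t C_\ell(\eta,t).
\]
Note that $C_\ell^*(\eta)=C_\ell^*(1-\eta)\le \ell(0)$. If $\ell$ is non-increasing, then
\begin{equation}\label{eq:rearrange}
C_\ell(\eta,t)\ge C_\ell(p,|t|)\qquad\text{for } p=\max(\eta,1-\eta),
\end{equation}
because the right side puts the larger weight on the smaller of $\ell(t)$ and $\ell(-t)$.

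\subsection{Adversarial Risks}

Fix a norm and a radius $\e\ge0$, and write $S_\e(g)(x)=\sup_{\|x'-x\|\le\e}g(x')$. The adversarial classification risk is
\[
R^\e(f)=\int S_\e(\one_{f\le0})\,d\PP_1+\int S_\e(\one_{f>0})\,d\PP_0.
\]
For a non-increasing loss $\ell$ that is bounded below, the adversarial surrogate risk is\footnote{For Borel $g$, the set $\{S_\e(g)>a\}$ is a projection of a Borel set. It is therefore measurable for the completion of any finite Borel measure.}
\[
R^\e_\ell(f)=\int S_\e(\ell(f))\,d\PP_1+\int S_\e(\ell(-f))\,d\PP_0.
\]
Let $R^\e_*$ and $R^\e_{\phi,*}$ be the infima of $R^\e$ and $R^\e_\phi$ over Borel functions. Both are finite. We denote the excess risks by
\[
\cE(f)=R^\e(f)-R^\e_*,\qquad \cE_\phi(f)=R^\e_\phi(f)-R^\e_{\phi,*}.
\]
The loss $\phi$ is \emph{consistent} if, for $\e=0$ and every distribution, $\cE_\phi(f_n)\to0$ implies $\cE(f_n)\to0$.

\subsection{The Minimax Theorem}

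An \emph{attack} is a pair $(\PP_0',\PP_1')$ such that each $\PP_i$ has a coupling with $\PP_i'$ concentrated on $\Delta_\e=\{(x,x'):\|x-x'\|\le\e\}$. In terms of the $\infty$-Wasserstein distance, this says $W_\infty(\PP_i,\PP_i')\le\e$. Given an attack, set
\[
\PP'=\PP_0'+\PP_1',\qquad \eta'=\frac{d\PP_1'}{d\PP'},\qquad \bar R_\phi(\PP_0',\PP_1')=\int C_\phi^*(\eta')\,d\PP'.
\]
It is well known that every attack bounds the adversarial risks from below.

\begin{lemma}[Weak duality]\label{lem:weak}
For every attack, every Borel $f$, and every non-increasing $\ell$ that is bounded below,
\[
R^\e_\ell(f)\ge\int C_\ell(\eta',f)\,d\PP'\qquad\text{and}\qquad R^\e_*\ge\int\min(\eta',1-\eta')\,d\PP'.
\]
\end{lemma}
\begin{proof}
On $\Delta_\e$ we have $S_\e(g)(x)\ge g(x')$. Integrating against the couplings gives $\int S_\e(g)\,d\PP_i\ge\int g\,d\PP_i'$ for Borel $g$ bounded below. This proves the first claim. It also gives $R^\e(f)\ge\int(\eta'\one_{f\le0}+(1-\eta')\one_{f>0})\,d\PP'$, which implies the second.
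\end{proof}

For the surrogate risk, the best of these lower bounds is exact. Appendix~\ref{app:minimax} contains a proof.

\begin{theorem}[\citealp{fnw24}; in this form, {\citealp[Theorem~2]{fnw23}}]\label{th:minimax}
The functional $\bar R_\phi$ attains its maximum over all attacks, and the maximum equals $R^\e_{\phi,*}$.
\end{theorem}

A maximizer $(\PP_0^*,\PP_1^*)$ is called an \emph{optimal attack}. For such a pair we write
\[
\PP^*=\PP_0^*+\PP_1^*,\qquad \eta^*=\frac{d\PP_1^*}{d\PP^*},\qquad p^*=\max(\eta^*,1-\eta^*)=\tfrac12+|\eta^*-\tfrac12|.
\]

\section{Main Results}\label{sec:results}

The main theorem assumes that some optimal attack satisfies the noise condition of \citet{massart}.

\begin{theorem}\label{th:main}
Let $\alpha\in[0,1/2]$ satisfy $C_\phi^*(1/2-\alpha)<\phi(0)$. Suppose that $|\eta^*-1/2|\ge\alpha$ holds $\PP^*$-a.e.\ for some optimal attack. Then, for every Borel $f$,
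\[
R^\e(f)-R^\e_*\le\frac{1/2+\alpha}{\phi(0)-C_\phi^*(1/2-\alpha)}\,\big(R^\e_\phi(f)-R^\e_{\phi,*}\big).
\]
\end{theorem}

Theorem~9 of \citet{frank25} is this statement for consistent $\phi$, with $1$ in place of the numerator $1/2+\alpha\le1$. The smaller constant is conjectured in Section~4.3 of that paper. Example~\ref{ex:sharp} shows that it is optimal for every admissible $\phi$ and $\alpha$ when $\e>0$. If $C_\phi^*(1/2)<\phi(0)$, one may take $\alpha=0$, and the bound then holds for all distributions.

When the noise condition fails, the points that violate it contribute an additive term.

\begin{theorem}\label{th:slack}
Let $\alpha\in[0,1/2]$ satisfy $C_\phi^*(1/2-\alpha)<\phi(0)$. For every optimal attack and every Borel $f$,
\[
\cE(f)\le\frac{1/2+\alpha}{\phi(0)-C_\phi^*(1/2-\alpha)}\,\cE_\phi(f)+\int_{\{|\eta^*-1/2|<\alpha\}}p^*\,d\PP^*.
\]
\end{theorem}

The integral is at most $(1/2+\alpha)\,\PP^*(|\eta^*-1/2|<\alpha)$. Thus Theorem~\ref{th:slack} implies Frank's Theorem~10, and it confirms the conjecture that the transport maps assumed there are unnecessary.

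A suitable choice of $\alpha$ produces a concave bound. Suppose that $\phi$ is consistent and $C_\phi^*(1/2)=\phi(0)$. Define
\[
\Psi(\theta)=\phi(0)-C_\phi^*\Big(\frac{1+\theta}2\Big),\qquad \Lambda(z)=\Psi^{-1}\big(\min(z,\phi(0))\big).
\]
Section~\ref{sec:concave} checks that $\Psi:[0,1]\to[0,\phi(0)]$ is invertible. Let $H$ be the concave envelope on $[0,1/2]$ of
\[
h(a)=\PP^*\big(0<|\eta^*-1/2|\le a\big),
\]
that is, the infimum of its affine majorants. Put $H(a)=H(1/2)$ for $a>1/2$.

\begin{theorem}\label{th:concave}
Let $\phi$ be consistent with $C_\phi^*(1/2)=\phi(0)$. For every optimal attack and every Borel $f$,
\[
\cE(f)\le2\sqrt{H\big(\tfrac12\Lambda(\cE_\phi(f))\big)}+\tfrac12\,\PP^*(\eta^*=1/2).
\]
\end{theorem}

Frank's Theorems~11 and~12 have a term of order $\sqrt{H\ln(1/H)}$ where this bound has $\sqrt H$. Appendix~\ref{app:compare} deduces both from Theorem~\ref{th:concave}, after a necessary correction to the printed formula for large values of $H$.

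\section{Proof of the Linear Bounds}

\subsection{Proof of Theorems~\ref{th:main} and~\ref{th:slack}}\label{sec:deduce}

For $p\in[1/2,1]$, define
\begin{equation}\label{eq:kappa}
\kappa(p)=\frac{\phi(0)-C_\phi^*(p)}{p}
=\sup_{s\ge0}\Big[\phi(0)-\phi(s)-\frac{1-p}{p}\big(\phi(-s)-\phi(0)\big)\Big].
\end{equation}
The restriction to $s\ge0$ is justified by \eqref{eq:rearrange}. Since $\phi(-s)\ge\phi(0)$, each bracket is non-decreasing in $p$. Hence $\kappa$ is non-decreasing, and $s=0$ shows that $\kappa\ge0$. Both theorems follow from a single inequality.

\begin{lemma}\label{lem:key}
For every $c>0$, every optimal attack, and every Borel $f$,
\[
c\,\cE(f)\le\cE_\phi(f)+\int p^*\big(c-\kappa(p^*)\big)_+\,d\PP^*.
\]
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:slack}]
Take $c=\kappa(1/2+\alpha)>0$, the reciprocal of the constant in the theorems. The integrand in Lemma~\ref{lem:key} vanishes where $p^*\ge1/2+\alpha$, and it is at most $c\,p^*$ elsewhere. Dividing by $c$ gives Theorem~\ref{th:slack}. Theorem~\ref{th:main} is the case in which $\{|\eta^*-1/2|<\alpha\}$ is $\PP^*$-null.
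\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}

We would like to subtract $c\one_{t\le0}$ from $\phi(t)$. The difference jumps upward at the origin, so we truncate it to restore monotonicity.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Define
\[
\psi(t)=\min\big\{\phi(t),\ \max(\phi(t),\phi(0))-c\big\}.
\]
This loss is non-increasing and bounded below by $-c$.

\emph{An inequality on each ball.} For every function $g$,
\begin{equation}\label{eq:ball}
S_\e(\psi(g))+c\,S_\e(\one_{g\le0})\le S_\e(\phi(g)).
\end{equation}
If $g>0$ throughout the ball, this follows from $\psi\le\phi$. Otherwise the right side is at least $\phi(0)$, and it follows from $\psi+c\le\max(\phi,\phi(0))$. Integrate \eqref{eq:ball} with $g=f$ against $\PP_1$ and with $g=-f$ against $\PP_0$. As $\one_{f>0}\le\one_{-f\le0}$, we obtain
\begin{equation}\label{eq:split}
R^\e_\psi(f)+c\,R^\e(f)\le R^\e_\phi(f).
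\end{equation}

\emph{An inequality at each point.} Given $\eta$ and $t$, put $p=\max(\eta,1-\eta)$ and $s=|t|$. Then $\psi(s)=\min\{\phi(s),\phi(0)-c\}$ and $\psi(-s)=\phi(-s)-c$. Using first \eqref{eq:rearrange} and then $\phi(-s)\ge\phi(0)$,
\begin{equation}\label{eq:point}
\begin{aligned}
C_\psi(\eta,t)+c(1-p)&\ge p\min\{\phi(s),\,\phi(0)-c\}+(1-p)\phi(-s)\\
&\ge\min\{C_\phi^*(p),\ \phi(0)-cp\}\\
&=C_\phi^*(\eta)-p\big(c-\kappa(p)\big)_+.
\end{aligned}
\end{equation}

Now apply \eqref{eq:split}, Lemma~\ref{lem:weak}, and \eqref{eq:point}, in that order:
\begin{align*}
R^\e_\phi(f)-c\,\cE(f)&\ge R^\e_\psi(f)+c\,R^\e_*\\
&\ge\int\big[C_\psi(\eta^*,f)+c(1-p^*)\big]\,d\PP^*\\
&\ge\int C_\phi^*(\eta^*)\,d\PP^*-\int p^*\big(c-\kappa(p^*)\big)_+\,d\PP^*.
\end{align*}
The first integral on the last line equals $R^\e_{\phi,*}$ by Theorem~\ref{th:minimax}.
\end{proof}

The proof of the main theorem is now complete.

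\subsection{Lower Bounds}

The matching lower bound is the example of \citet[Section~4.3]{frank25}, which adapts a construction of \citet{meunier22}.

\begin{example}\label{ex:sharp}
Let $\e>0$ and $p=1/2+\alpha$, and take $\PP_1=p\,\delta_0$ and $\PP_0=(1-p)\,\delta_0$. Constant functions and Lemma~\ref{lem:weak} show that $R^\e_*=1-p$ and $R^\e_{\phi,*}=C_\phi^*(p)$. Therefore $(\PP_0,\PP_1)$ is itself an optimal attack, with $\eta^*=p$. For $s>0$, let $f_s$ equal $-s$ at the origin and $s$ elsewhere. Then
\[
\cE(f_s)=p,\qquad \cE_\phi(f_s)=\phi(-s)-C_\phi^*(p).
\]
As $s\downarrow0$, the ratio of these quantities tends to $1/\kappa(p)$, the constant in Theorem~\ref{th:main}.
\end{example}

\section{Proof of Theorem~\ref{th:concave}}\label{sec:concave}

We first record some properties of $\Psi$ and $H$. The function $\Psi$ is a finite-valued supremum of affine functions on $[0,1]$, so it is convex and continuous. It satisfies $\Psi(0)=0$ and $\Psi(1)=\phi(0)$. Moreover, $\Psi(\theta)>0$ for $\theta>0$. Otherwise, for $\e=0$ and a point mass with label probability $\eta=(1+\theta)/2$, the function $f\equiv0$ would minimize the surrogate risk but not the classification risk. Hence $\Psi$ is an increasing bijection onto $[0,\phi(0)]$, and $\Lambda$ is concave and non-decreasing with $\Lambda(0)=0$.

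The function $H$ is concave on $[0,1/2]$, where $0\le h\le H\le h(1/2)\le1$. It is therefore largest at $1/2$, and its extension is concave and non-decreasing. In particular, $H(ka)\le kH(a)$ for $k\ge1$. Also $H(a)\le h(b)+a/b$ for each $b\in(0,1/2]$, and $h(b)\to0$ as $b\downarrow0$. Thus $H(a)\to0$ as $a\downarrow0$.

\begin{proof}[Proof of Theorem~\ref{th:concave}]
Put $z=\cE_\phi(f)$ and $D=\cE(f)-\frac12\PP^*(\eta^*=1/2)$. Theorem~\ref{th:slack} gives
\begin{equation}\label{eq:tradeoff}
D\le\frac{z}{\Psi(2\alpha)}+H(\alpha)\qquad\text{for }0<\alpha\le1/2.
\end{equation}
If $z=0$, we finish by letting $\alpha\downarrow0$. Otherwise $\lambda=\Lambda(z)/2$ is positive, and we claim that
\[
D\le\frac1k+kH(\lambda)\qquad\text{for all }k\ge1.
\]
If $k\lambda<1/2$, then $z=\Psi(2\lambda)\le\Psi(2k\lambda)/k$ by convexity, and the claim follows from \eqref{eq:tradeoff} with $\alpha=k\lambda$. If $k\lambda\ge1/2$, combine $R^\e(f)\le\PP^*(\RR^d)$ with Lemma~\ref{lem:weak} to get $\cE(f)\le\int p^*\,d\PP^*$. This yields $D\le H(1/2)=H(k\lambda)\le kH(\lambda)$.

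Finally, take $k=H(\lambda)^{-1/2}$, or let $k\to\infty$ if $H(\lambda)=0$.
\end{proof}

\section{Related Works}\label{sec:related}

\paragraph{Surrogate Risk Bounds:} Conditional risks and the transform $\Psi$ come from \citet{zhang} and \citet{bjm}. The latter also separate the points where $\eta$ is near $1/2$ and then optimize the cutoff, as we do in Section~\ref{sec:concave}.

\paragraph{Adversarial Surrogate Risk Bounds:} The form of all three of our bounds is due to \citet{frank25}, including the noise condition on optimal attacks and the envelope $H$. The closest predecessor of our proof is the treatment of the $\rho$-margin loss $\min(1,\max(1-t/\rho,0))$ by \citet{fnw23}. That loss dominates the zero-one loss and has the same dual objective, which immediately gives a linear bound. Their argument is the case $c=1$, $\psi\equiv0$ of Section~\ref{sec:key}. The new ingredient here is the remainder $\psi$, which extends it to every loss. \citet{li} prove bounds for convex losses in which the classification threshold is optimized.

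\paragraph{Decompositions of Adversarial Risks:} Inequality \eqref{eq:ball} reflects a familiar principle: a supremum is additive on functions that are ordered in the same way. This is an instance of comonotone additivity \citep{schmeidler}. The same principle underlies the level-set representations of adversarial risks in \citet{bungert} and \citet{li}.

\paragraph{Minimax Theorems:} \citet{pydi} proved a minimax theorem for the zero-one loss, and \citet{fnw24} treated surrogate losses. \citet{fnw23} and \citet{frank26} use these results to study consistency. Appendix~\ref{app:minimax} borrows from \citet{fnw24} the idea of relaxing the problem to pairs of functions. Mixing classifiers in order to apply a minimax theorem appears in \citet{meunier21}. Our rounding step is a variant of the thresholding argument for the zero-one loss in \citet{bungert}.

\section{Conclusion}

The adversarial surrogate risk dominates a multiple of the adversarial classification risk plus the adversarial risk of a monotone remainder. Weak duality for the remainder, together with the surrogate minimax theorem, gives the linear bound with its optimal constant. The concave bounds follow from the same inequality. The argument relies on the ordering of real-valued scores, and we do not know whether it has a multiclass counterpart.

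\appendix

\section{Proof of Theorem~\ref{th:minimax}}\label{app:minimax}

A reader who accepts the published theorem may skip this appendix. We use the following case of the theorem of \citet{sion}. Let $G$ and $K$ be convex subsets of topological vector spaces, with $K$ compact. If $J:G\times K\to\RR$ is affine and continuous in each variable, then $\inf_G\max_KJ=\max_K\inf_GJ$.

Lemma~\ref{lem:weak} shows that $\bar R_\phi\le R^\e_{\phi,*}$ for every attack. It remains to find an attack satisfying the reverse inequality.

\paragraph{Step 1: Minimax for mixtures.}
Let $K$ be the set of attacks, with the weak topology. The measures on $\Delta_\e$ with first marginal $\PP_i$ form a convex, tight, weakly closed set. By Prokhorov's theorem and the continuity of taking marginals, $K$ is convex and compact. Let $G$ be the convex hull of the pairs $(\phi(f),\phi(-f))$ with $f$ bounded and continuous, equipped with the supremum norm. For $g=(g_1,g_0)\in G$ and an attack, set
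\[
J=\int g_1\,d\PP_1'+\int g_0\,d\PP_0',\qquad \Theta(g)=\int S_\e(g_1)\,d\PP_1+\int S_\e(g_0)\,d\PP_0.
\]

For a fixed attack, $\inf_GJ=\bar R_\phi(\PP_0',\PP_1')$. The inequality $\ge$ is immediate. For the other, let $f_n(x)$ be the first minimizer of $C_\phi(\eta'(x),\cdot)$ among the first $n$ terms of an enumeration of the rationals. Then $C_\phi(\eta',f_n)\downarrow C_\phi^*(\eta')$. By Lusin's theorem, each $f_n$ is the $\PP'$-a.e.\ limit of a uniformly bounded sequence of continuous functions. Dominated convergence applies to both limits.

For fixed $g$, $\max_KJ\ge\Theta(g)$. To see this, take a dense sequence $(v_j)$ in the closed $\e$-ball around the origin. Push $\PP_i$ forward by the map that sends $x$ to the first maximizer of $g_i$ among $x+v_1,\dots,x+v_n$, and let $n\to\infty$.

Sion's theorem now shows that $\bar R_\phi$ attains its maximum and that $\inf_G\Theta\le\max_K\bar R_\phi$.

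\paragraph{Step 2: Rounding a mixture.}
We finish by proving $R^\e_{\phi,*}\le\Theta(g)$ for each $g\in G$. For some $M$, the values of $g$ lie in the convex hull $Z$ of the compact curve $\Gamma=\{(\phi(t),\phi(-t)):|t|\le M\}$. On $I=[\phi(M),\phi(-M)]$, define
\[
b(a)=\min\{y:(a,y)\in Z\},\qquad E=\{a\in I:(a,b(a))\in\Gamma\}.
\]
Then $b(g_1)\le g_0$. The function $b$ is convex and lower semicontinuous on a compact interval, hence continuous, so $E$ is closed. All extreme points of $Z$ lie in $\Gamma$. Therefore $E$ contains the endpoints of $I$, and $b$ is affine near each point of $I\setminus E$. It follows that $b$ is affine on $[a_-,a_+]$ for each component $(a_-,a_+)$ of $I\setminus E$.

For $a\in E$, choose $t(a)$ with $\phi(t(a))=a$ and $\phi(-t(a))=b(a)$. Since $\phi$ is non-increasing, both $t$ and $b$ are non-increasing on $E$.

For $u\in(0,1)$, let $r_u:I\to E$ fix the points of $E$. On a component $(a_-,a_+)$ of $I\setminus E$, let $r_u(a)=a_+$ if $a>a_-+u(a_+-a_-)$, and let $r_u(a)=a_-$ otherwise. Each $r_u$ is non-decreasing, and
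\[
\int_0^1r_u(a)\,du=a,\qquad\int_0^1b(r_u(a))\,du=b(a).
\]
Consider the Borel functions $f_u=t\circ r_u\circ g_1$. Let $m_+(x)$ and $m_-(x)$ be the maximum and minimum of $g_1$ on the closed $\e$-ball around $x$. By monotonicity,
\[
S_\e(\phi(f_u))=r_u(m_+),\qquad S_\e(\phi(-f_u))=b(r_u(m_-)).
\]
The averages of these functions over $u$ are $m_+=S_\e(g_1)$ and $b(m_-)\le S_\e(g_0)$. Tonelli's theorem gives $R^\e_{\phi,*}\le\int_0^1R^\e_\phi(f_u)\,du\le\Theta(g)$. \qed

\section{Further Comparison with Frank (2025)}\label{app:compare}

Nothing in this appendix is used in the proofs above.

\paragraph{The concave bounds.}
Put $z=\cE_\phi(f)$ and $w=H(\Lambda(z/4))$. Theorems~11 and~12 of \citet{frank25} bound $\cE(f)-\frac12\PP^*(\eta^*=1/2)$ by $4\Lambda(z/4)+4\sqrt{L(w)}$, where the optimization in Appendix~H of that paper gives
\[
L(w)=\inf_{0<r<1}\frac{w^r}{1-r}=\begin{cases}-e\,w\ln w&\text{if }w\le1/e,\\ 1&\text{if }w>1/e.\end{cases}
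\]
Concavity gives $\Lambda(z)/2\le2\Lambda(z/4)$, and hence $H(\Lambda(z)/2)\le2w$. Since $w\le L(w)$,
\[
2\sqrt{H(\Lambda(z)/2)}\le\sqrt{8w}\le4\sqrt{L(w)}.
\]
Theorem~\ref{th:concave} therefore implies both bounds.

The printed statements use $\min(1,-e\,w\ln w)$ in place of $L(w)$. The two agree for $w\le1/e$, but the printed expression vanishes at $w=1$, where it must be corrected. Indeed, take the hinge loss and $s=2\alpha$ in Example~\ref{ex:sharp}. Then $\Psi(\theta)=\theta$, $z=4\alpha$, and $w=1$. The printed bound would read $1/2+\alpha\le4\alpha$, which fails for $0<\alpha<1/6$.

\paragraph{The class-by-class estimate.}
Frank derives the linear bound from a pointwise estimate for each class, Lemma~3 of that paper. In the notation used there, it asserts $i_0(f)\le i_0^\phi(f)/(\phi(0)-C_\phi^*(1/2-\alpha))$. In Example~\ref{ex:sharp} with $0<\alpha<1/2$, we have $i_0(f_s)=1+2\alpha$ at $(x,x')=(0,0)$, while the right side tends to $1$ as $s\downarrow0$. That intermediate estimate thus needs a larger constant. The theorem drawn from it is correct as stated, by Theorem~\ref{th:main}.

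\end{document}
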